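# Representation Capacity of Multi-Attributed Probabilistic Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generative model of attributed graphs should reproduce a graph law, an attribute law, and the correlation $\phi$ of each attribute across edges. We study how far these demands are compatible. The graph has independent edges with probability matrix $P$, density $p\to0$, entries $O(p)$ and growing mean degree. It carries $r=O(np\log(1/p))$ independent fair binary attributes. Target correlations of size at most $\|P\|^{-1/2}$ are representable if and only if their squares sum to at most $(2+o(1))\log(1/p)$. The largest average correlation allowed by the edge probabilities is compatible with the whole graph law if and only if $r\ge(2-o(1))\|P\|\log(1/p)$. Finally, any $o(np\log(1/p))$ independent attributes can be, on average, as correlated as the best single attribute.

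## 1 Introduction

Nodes of real networks carry many attributes, and neighbors tend to agree on them. A common modeling strategy fits the graph and the attributes separately and then couples them to match the observed agreement [2]. Robles-Granda, Tsai and Koyejo [1] measure the fit by the mean square contingency coefficient $\phi$ and ask which values a model can represent. They analyze one binary attribute and leave multiple labels open.

Their analysis constrains the number of edges drawn from each class of equally likely pairs, and it allows correlation 1 when there are enough concordant pairs. Preserving the whole graph law is more restrictive. On an Erdős–Rényi graph of large mean degree $d$, one balanced attribute has correlation at most about $1.526/\sqrt d$ [5]. With many attributes a second obstruction appears, because they all draw on the randomness of the same graph.

We determine the scale at which this obstruction begins and, for weak correlations, its exact constant. The impossibility results hold for every coupling, so no sampler can improve on them.

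### 1.1 Problem Description

Let $P=(p_{uv})$ be a symmetric $n\times n$ matrix with zero diagonal and spectral norm $\|P\|$. The law $\mathbb G(P)$ includes each pair $uv$ independently with probability $p_{uv}$. For a graph $G$ with adjacency matrix $A$ and an attribute $x\in\{\pm1\}^n$, the coefficient of [1] is
$$\phi(G,x)=\frac{g(x)-m(x)^2}{1-m(x)^2},\qquad g(x)=\frac{x^TAx}{\mathbf 1^TA\mathbf 1},\quad m(x)=\frac{\mathbf 1^TAx}{\mathbf 1^TA\mathbf 1}.$$
We set $\phi=0$ when this is undefined. For $X=(x^1,\dots,x^r)$, let $\bar\phi$ be the average of the $\phi(G,x^s)$. Put
$$d=\frac1n\sum_{u,v}p_{uv},\qquad p=d/n,\qquad \ell=\log(1/p).$$
Limits are taken as $n\to\infty$, and $o_P$ refers to convergence in probability.

**Definition 1 (Representation).** A joint law of $(G,X)$ is *faithful* if $G\sim\mathbb G(P)$ and the $nr$ entries of $X$ are independent fair signs. Targets $\rho_1,\dots,\rho_r$ are *representable* if some sequence of faithful laws satisfies
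$$\frac1r\sum_{s=1}^r|\phi(G,x^s)-\rho_s|=o_P(d^{-1/2}).$$

The tolerance reflects the fact, proved below, that faithful correlations are $O(d^{-1/2})$.

**Problem 1.** Which targets are representable, and how large can $\bar\phi$ be under a faithful law?

Our contributions are (a) an exact criterion for weak targets, (b) a sharp threshold in $r$ at which the graph law starts to restrict the correlation, and (c) bounds on the best $\bar\phi$ that match outside one window of constant-factor changes in $r/(d\ell)$.

## 2 Preliminaries

**Assumption 1.** $d\to\infty$, $p\to0$, and $\max p_{uv}\le C_0p$ for a constant $C_0$.

**Assumption 2.** $1\le r=O(d\ell)$. In particular $r=o(n)$.

Let $S=P/d$ and $B=(A-P)/\sqrt d$. Let $W$ be symmetric with independent entries $W_{uv}\sim N(0,S_{uv})$ for $u<v$ and zero diagonal. For a symmetric matrix $M$ define
$$H_M(x)=\sum_{u<v}M_{uv}x_ux_v,\qquad Z(M)=2^{-n}\sum_xe^{H_M(x)},\qquad \mu_M(x)\propto e^{H_M(x)}.$$
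Set
$$F_n(\beta)=\tfrac1n\mathbb E\log Z(\beta W),\qquad E_n=\tfrac1n\mathbb E\max_xH_W(x).$$
The function $F_n$ is even and convex, and $0\le F_n(\beta)\le\beta^2/4$ by Jensen's inequality. Also $|F_n(\beta)/\beta-E_n|\le(\log2)/\beta$ for $\beta>0$.

Every subsequence therefore has a further subsequence along which $F_n\to F$ locally uniformly and
$$E_n\to E_*=\lim_{\beta\to\infty}\frac{F(\beta)}\beta,\qquad \|S\|\to\lambda\in[1,C_0],\qquad \sqrt{2d\ell/r}\to b\in(0,\infty].$$
It suffices to prove our results along such subsequences, so we assume that these limits exist.

**The sampler.** Fix $\eta\in(0,1)$ and put $a=\sqrt{1-\eta^2}$. Given $G$ and a parameter $\beta$, draw a fresh copy $W'$ of $W$ and then
$$x\sim\mu_{\beta(aB+\eta W')}.\tag{1}$$
Different attributes are drawn independently given $G$. All parameters lie in a fixed interval $[-\beta_0,\beta_0]$, and estimates are uniform over it.

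The following observations are proved in the Appendix.

**Observation 1 (Universality).** Let $\Lambda(M)=\log\sum_\omega w(\omega)\exp(\sum_eM_et_e(\omega))$, where $\omega$ ranges over a finite set, $e$ ranges over pairs, $w>0$ and $|t_e|\le C$. Uniformly over such functions,
$$\mathbb E\Lambda(B)-\mathbb E\Lambda(W)=o(n),\qquad \operatorname{Var}\Lambda(B)+\operatorname{Var}\Lambda(W)=O(n).$$

**Observation 2 (Energy of a sample).** Let $x$ follow (1). For fixed $\beta>0$ we have $H_B(x)/n\ge aF'(\beta-)-o_P(1)$, where $F'(\beta-)$ is the left derivative. For fixed $\varepsilon>0$ we have $H_B(x)/n=a\beta/2+o_P(1)$, uniformly over $\beta^2\lambda\le1-\varepsilon$.

**Observation 3 (Energy and correlation).** With probability $1-o(1)$, all $x,y\in\{\pm1\}^n$ satisfy
$$|H_B(x)|\le Cn,\qquad |H_B(x)-H_B(y)|\le Cn\Big(\sqrt{\operatorname{dist}(x,y)/n}+d^{-1/2}\Big),$$
where dist is Hamming distance. Under any faithful law, both $\sqrt d\,\phi(G,x^s)$ and $\sqrt d\,g(x^s)$ equal $2H_B(x^s)/n+o_P(1)$, simultaneously for all $s$.

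## 3 Main Results – Representation Capacity

We start with a constraint on all faithful laws. Its term $d\ell$ is, to first order, twice the entropy of the graph per node.

**Lemma 1 (Entropy bound).** For every faithful law and all bounded deterministic $\beta_1,\dots,\beta_r$,
$$\sum_s\beta_s\sqrt d\,\phi(G,x^s)\le2\sum_sF(\beta_s)+d\ell+o_P(d\ell).$$

The proof is in the Appendix. For weak targets this is the only obstruction.

**Theorem 1 (Contingency budget).** Suppose $\max_s|\rho_s|\le\|P\|^{-1/2}$. The targets are representable if and only if
$$\sum_{s=1}^r\rho_s^2\le(2+o(1))\log(1/p).$$

**Theorem 2 (Threshold and plateau).** Let $\theta=\sqrt{2\ell/r}$.

(a) Every faithful law has $\bar\phi\le(1+o_P(1))\theta$. Some faithful law has $\bar\phi\ge(1-o_P(1))\theta$ if and only if
$$r\ge(2-o(1))\,\|P\|\log(1/p).$$

(b) Every faithful law, even with $r=1$, has $\max_s\phi(G,x^s)\le(2E_n+o_P(1))/\sqrt d$. If $r=o(d\ell)$, the targets $\rho_1=\dots=\rho_r=2E_n/\sqrt d$ are representable.

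*Remark 1.* Part (a) shows that Theorem 1 becomes false if $\|P\|^{-1/2}$ is multiplied by any constant larger than 1. Lemma 5 below gives $E_*>0$, so part (a) also shows that the targets in (b) are not representable when $r$ is a large constant times $d\ell$.

*Remark 2.* The value $\theta$ is a many-attribute analogue of the classical $\phi_{\max}$ [3]. Let $X_u$ be the attribute vector of node $u$. Jensen's inequality gives
$$\mathbb E[\langle X_u,X_v\rangle/r\mid A_{uv}=1]\le\sqrt{2\log(1/p_{uv})/r},$$
using only the probability of that edge. Theorem 2(a) says exactly when these pairwise bounds can be met together by independent edges.

**Theorem 3 (All scales).** Suppose $b<\infty$. Every faithful law satisfies
$$\sqrt d\,\bar\phi\le\inf_{\beta>0}\frac{4F(\beta)+b^2}{2\beta}+o_P(1),$$
and some faithful law satisfies $\sqrt d\,\bar\phi\ge2F'(b-)-o_P(1)$.

### 3.1 Proofs of Theorems 1–3

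The samples (1) are correlated with $G$ as required, but they depend on each other through $G$. The main task is to show that their joint entropy, written $\operatorname{Ent}$, is nevertheless almost maximal. We need four lemmas, all proved in the Appendix.

Call a random variable $Y$ *$\delta$-hiding* if, for every pair $e$,
$$\mathbb E\big[\Pr(A_e=1\mid A_{-e},Y)^2\big]\le\delta p_e.$$
Here $A_{-e}$ records all other pairs. Equivalently, given that $e$ is present, its posterior probability has mean at most $\delta$. By Jensen's inequality, a function of a $\delta$-hiding variable is $\delta$-hiding.

**Lemma 2 (Edges stay hidden).** Fix $\varepsilon\in(0,1)$. Draw $x^1,\dots,x^r$ from (1) with parameters satisfying
$$\sum_s\beta_s^2\le(1-\varepsilon)\,2d\ell.\tag{2}$$
Then $X$ is $2C_0p^{\varepsilon^3}$-hiding.

**Lemma 3 (No preferred subspace).** Let $x$ follow (1) and let $k=o(n)$. The sum of the $k$ largest eigenvalues of $\mathbb E[xx^T\mid G]$ has expectation $o(n)$. With $d$ and $p$ held at their given values, this is uniform over all matrices $P$ with entries at most $C_0p$.

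**Lemma 4 (A new attribute is almost uniform).** Let $Y$ be $o(1)$-hiding. Let $x$ follow (1), using randomness independent of $(G,Y)$. Then $\operatorname{Ent}(x\mid Y)=n\log2-o(n)$.

Lemma 4 is the central step, and it holds at every fixed $\beta$. Given $Y$, the influence of a node's neighbors on its label splits into a martingale and a drift. The martingale is asymptotically Gaussian and hence symmetric. The drift essentially lies in $o(n)$ directions, which the sample avoids by Lemma 3.

**Lemma 5 (Phase boundary).** $F(\beta)=\beta^2/4$ if and only if $\beta^2\lambda\le1$.

**The faithful model.** Draw $X$ from (1) under condition (2). Apply Lemmas 2 and 4 with $Y=(x^1,\dots,x^{s-1})$ and sum over $s$. This gives $\operatorname{Ent}(X)=nr\log2-o(nr)$.

Marton's inequality [18] says that a law on $\{\pm1\}^N$ with entropy $N\log2-D$ can be coupled to the uniform law with expected Hamming distance at most $\sqrt{ND/2}$. Use this coupling to draw an exactly uniform $\tilde X$ given $X$. Then $(G,\tilde X)$ is faithful and $\mathbb E\operatorname{dist}(X,\tilde X)=o(nr)$. Observation 3 and concavity of the square root give
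$$\frac1r\sum_s\Big|\sqrt d\,\phi(G,\tilde x^s)-\frac{2H_B(x^s)}n\Big|=o_P(1).\tag{3}$$
Since $\max_x|H_B(x)|\le Cn$ with probability $1-o(1)$, the errors in Observation 2 can also be averaged over $s$.

**Proof of Theorem 1.** If the budget holds, take $\beta_s=(1-\varepsilon)\sqrt d\,\rho_s$. For large $n$, condition (2) holds and $\beta_s^2\lambda\le1-\varepsilon$. By (3) and Observation 2,
$$\frac{\sqrt d}r\sum_s|\phi(G,\tilde x^s)-\rho_s|\le1-a(1-\varepsilon)+o_P(1).$$
Let $\varepsilon,\eta\to0$ sufficiently slowly.

Conversely, suppose the targets are representable. Lemma 1 with $\beta_s=\sqrt d\,\rho_s$ and the bound $F(\beta)\le\beta^2/4$ give
$$d\sum_s\rho_s^2\le\frac d2\sum_s\rho_s^2+(1+o(1))d\ell.\qquad\square$$

**Proof of Theorem 3.** The upper bound is Lemma 1 with all $\beta_s=\beta$. For the lower bound take all $\beta_s=\beta<b$. Then (2) holds for some $\varepsilon>0$, and (3) gives $\sqrt d\,\bar\phi\ge2aF'(\beta-)-o_P(1)$. Let $\beta\uparrow b$ and $\eta\downarrow0$ sufficiently slowly. $\square$

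**Proof of Theorem 2.** For (b), use $\max_xH_B(x)\le(\log Z(\beta B)+n\log2)/\beta$ with Observations 1 and 3, and let $\beta\to\infty$. This proves the upper bound. When $b=\infty$, the preceding construction works for every fixed $\beta$ and gives $\sqrt d\,\bar\phi\ge2E_*-o_P(1)$. Together with the bound on the maximum, this implies representability.

For (a), note that $\sqrt d\,\theta\to b$ and that the condition on $r$ reads $b^2\lambda\le1$. If it holds, Lemma 5 makes both bounds of Theorem 3 equal to $b$. If $b^2\lambda>1$ and $b<\infty$, then $F(b)<b^2/4$, so the upper bound at $\beta=b$ is strictly below $b$. If $b=\infty$, part (b) gives $\bar\phi\le o_P(\theta)$. $\square$

## 4 Evaluation on Graph Models

### 4.1 Erdős–Rényi Graphs

Here $\lambda=1$, the function $F$ is given by the Parisi formula [20], and $E_*=P_*\approx0.7632$. The largest faithful value of $\bar\phi$ is as follows, to first order.

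| Number of attributes | Largest $\bar\phi$ |
|---|---|
| $r=o(d\ell)$ | $2P_*/\sqrt d$ |
| $r\sim\alpha d\ell$, $0<\alpha<2$ | at least $2F'(\sqrt{2/\alpha}-)/\sqrt d$, and a constant factor below $\sqrt{2\ell/r}$ |
| $r\sim\alpha d\ell$, $\alpha\ge2$ | $\sqrt{2\ell/r}$ |

The first row has a combinatorial reading. Take $o(d\ell)$ independent uniformly random cuts of the node set. One can generate an exact $G(n,p)$ graph in which almost all of them have size $n(d/4-P_*\sqrt d/2+o(\sqrt d))$, the minimum bisection value of [5].

### 4.2 Block Models

Take block proportions $\pi_i$ and edge probabilities $p\,w_{ij}$, with $\sum_{i,j}\pi_i\pi_jw_{ij}=1$. Then $\lambda$ is the largest eigenvalue of $(w_{ij}\pi_j)$.

For two equal blocks with $w_{ij}=c_ic_j$ and $c=(1/2,3/2)$, we get $\lambda=5/4$. This model has the same entropy as $G(n,p)$ to first order. Yet for $r\sim\alpha d\ell$ with $2\le\alpha<5/2$, the targets $\rho_s=\theta$ are representable on $G(n,p)$ and not on the block model. Entropy alone therefore does not determine the threshold.

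### 4.3 Geometric Models

Put $\xi_{uv}=\langle X_u,X_v\rangle/\sqrt{2r\ell}$. A geometric graph of density $p$ on the hypercube joins pairs above a threshold $\xi_{uv}\approx1$. Hoeffding's inequality gives $\Pr(|\xi_{uv}|\ge z)\le2p^{z^2}$. Hence $\sum_{u<v}\mathbb E(|\xi_{uv}|-1-\varepsilon)_+=o(nd)$ for every $\varepsilon>0$.

The average of $\xi_{uv}$ over the edges is $\bar\phi/\theta+o_P(1)$. By the last bound, this average tends to 1 exactly when almost all edges have $\xi_{uv}\ge1-o(1)$. So a faithful law can place almost all edges at the geometric threshold if and only if $r\ge(2-o(1))\|P\|\ell$.

## 5 Related Work

The representation problem comes from [1]. Bounds on $\phi$ for one attribute are known for fixed margins [3] and fixed degree sequences [4]. For Erdős–Rényi graphs, the case $r=1$ of Theorem 2(b) is essentially the theorem of Dembo, Montanari and Sen [5].

The closest work on many attributes is by Bangachev and Bresler [6], who improve on [7]. They couple $G(n,p)$ with uniform vectors on a sphere in dimension $r$ so that it nearly coincides with their geometric graph, provided $r\gg\max(np\log^4n,\log^5n)$. For $np\ge\log^2n$ they rule this out when $\log(1/p)\ll r\le c\,np\log(1/p)$. Their coupling is efficient and has a stronger, edgewise conclusion. For the correlation of binary attributes, our results have no logarithmic loss, identify the constant, allow unequal probabilities, and continue below the threshold. Entropy arguments related to Lemma 1 appear in [6, 8].

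Spin glasses have many nearly orthogonal near-optimal states [9, 10]. Those results control pairwise overlaps, whereas faithfulness concerns the whole joint law. The first step of Lemma 3 adapts Chatterjee's proof of disorder chaos [9]. Chaos was transferred to sparse graphs in [11].

Lemma 5 is classical for constant profiles [12, 13]. See [14] for the corresponding threshold in estimation and [15] for variance profiles at high temperature. Our proof uses the Bethe Hessian [16] and self-avoiding paths as in [22]. Observation 1 is the standard Lindeberg argument [21].

## 6 Discussion and Conclusion

A sparse graph law supports a total squared correlation of $2\log(1/p)$, which weakly correlated attributes can share in any proportions. Independence among attributes costs nothing to first order until their number is comparable to $np\log(1/p)$.

We have not determined the optimal $\bar\phi$ for $\lambda^{-1/2}<b<\infty$, where the bounds of Theorem 3 leave a gap. The construction is not claimed to be efficient. Biased attributes, bounded degrees and heavy-tailed degrees are outside our assumptions.

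## Appendix: Details of the Proofs

### A.1 The Observations and Lemma 1

**Proof of Observation 1.** The first three derivatives of $\Lambda$ in each coordinate are bounded. Replace the entries of $B$ by those of $W$ one at a time. Taylor's formula bounds the total change in expectation by
$$C\sum_e\big(p_e^2/d+p_ed^{-3/2}+S_e^{3/2}\big)=O(np+n/\sqrt d+\sqrt n).$$
The variance bounds follow from the Efron–Stein inequality. $\square$

**Proof of Observation 2.** Put $\Psi(z)=F(\sqrt{z^2+\eta^2\beta^2})$. Apply Observation 1 conditionally on $W'$, and Efron–Stein to both matrices. This gives $n^{-1}\log Z(zB+\eta\beta W')=\Psi(z)+o_P(1)$.

The Gibbs average of $e^{\pm\delta H_B}$ is a ratio of two such partition functions. For fixed $\delta>0$, Markov's inequality therefore gives
$$\frac{\Psi(a\beta)-\Psi(a\beta-\delta)}\delta-o_P(1)\le\frac{H_B(x)}n\le\frac{\Psi(a\beta+\delta)-\Psi(a\beta)}\delta+o_P(1).$$
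Letting $\delta\to0$ proves the first claim. For the second, Lemma 5 gives $\Psi(z)=(z^2+\eta^2\beta^2)/4$ on a neighborhood of $a\beta$ of uniform size. $\square$

**Proof of Observation 3.** Suppose coefficients $|c_e|\le2$ are supported on at most $\delta n^2$ pairs. Bernstein's inequality gives $|\sum_e c_eB_e|\le Cn(\sqrt\delta+d^{-1/2})$ except with probability $5^{-n}$. A union bound proves the two displayed inequalities, and also $\max_x|\mathbf 1^TBx|\le Cn$.

For uniform $x$, the variable $x^TSx$ is centered with variance $O(1)$, so $\Pr(|x^TSx|>\sqrt n)=O(1/n)$. Hoeffding's inequality gives $\Pr(|\mathbf 1^TSx|>n^{2/3})=O(1/n)$. Since $r=o(n)$, with probability $1-o(1)$ neither event occurs for any attribute.

Now use $A=\sqrt dB+dS$ and $\mathbf 1^TA\mathbf 1=(1+o_P(1))nd$. For all $s$ together,
$$\sqrt d\,g(x^s)=2H_B(x^s)/n+o_P(1),\qquad m(x^s)^2=O(d^{-1}+n^{-2/3})=o(d^{-1/2}).\qquad\square$$

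**Proof of Lemma 1.** Fix $\varepsilon>0$. Let $\mathcal T$ be the set of graphs with at most $(1+\varepsilon)nd/2$ edges and
$$\sum_s\log Z(\beta_sB)\le n\sum_sF(\beta_s)+\varepsilon nd\ell.$$
Observation 1 and Assumption 2 give $\Pr(G\in\mathcal T)\to1$. Counting edge sets gives $\log|\mathcal T|\le(\frac12+\varepsilon)nd\ell$ for large $n$.

For a fixed graph in $\mathcal T$ and uniform $X$, Markov's inequality gives
$$\Pr\Big(\sum_s\beta_sH_B(x^s)>n\sum_sF(\beta_s)+(\tfrac12+3\varepsilon)nd\ell\Big)\le e^{-(1/2+2\varepsilon)nd\ell}.$$
The union of these events over $\mathcal T$ depends only on $X$, so it has probability $o(1)$ under every faithful law. Observation 3 finishes the proof. $\square$

### A.2 Proof of Lemma 2

Fix $e=uv$, and condition on $A_{-e}$ and on the Gaussian matrices of all $r$ samples. Let $\kappa_s$ be the log moment generating function of $x_ux_v$ under the $s$th Gibbs measure with $A_e=0$. Put $t_s=a\beta_s/\sqrt d$. The likelihood ratio of $X$ for $A_e=1$ against $A_e=0$ is
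$$L=\prod_s\exp\big(t_sx_u^sx_v^s-\kappa_s(t_s)\big).$$
Since $\kappa_s''\le1$, the function $t^2/2-\kappa_s(t)$ is convex, and it vanishes at 0. Hence
$$\kappa_s((1+\varepsilon)t)-(1+\varepsilon)\kappa_s(t)\le\varepsilon(1+\varepsilon)t^2/2.$$
By (2), it follows that $\mathbb E[L^\varepsilon\mid A_e=1]\le p^{-\varepsilon(1-\varepsilon^2)}$.

The posterior probability $\pi$ of the edge satisfies $\pi\le\min(1,2p_eL)\le(2p_eL)^\varepsilon$. Therefore
$$\mathbb E\pi^2=\mathbb E[A_e\pi]=p_e\,\mathbb E[\pi\mid A_e=1]\le2C_0p^{\varepsilon^3}p_e.$$
Removing the Gaussian matrices from the conditioning can only decrease this second moment. $\square$

### A.3 Proof of Lemma 3

Let $\sigma$ be uniform on $\{\pm1\}^n$ and let $M\succeq0$ have $\|M\|<1$. Gaussian linearization and $\cosh z\le e^{z^2/2}$ give
$$\mathbb Ee^{\sigma^TM\sigma/2}\le\det(I-M)^{-1/2}\le\exp\frac{\operatorname{tr}M}{2(1-\|M\|)}.\tag{4}$$
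The matrix $|S|=(S^2)^{1/2}$ has norm at most $C_0$ and trace at most $\sqrt n\|S\|_F\le C_0\sqrt n$. Fix $\delta\in(0,1)$ and write $R=\langle x,y\rangle/n$.

**Step 1: Gaussian couplings.** Let $W,W^c$ be copies of $W$ whose corresponding entries have correlation $c$. Draw $(x,y)$ from $\mu_{\beta W}\otimes\mu_{\beta W^c}$, and write $\mathbb E_c$ for the total expectation. Put $\sigma_u=x_uy_u$ and
$$Q=\sigma^T(|S|+\mathbf 1\mathbf 1^T/n)\sigma\ge nR^2.$$
Let $(x',y')$ be a second draw from the same measure, and write $x_e=x_ux_v$ for $e=uv$. Gaussian integration by parts gives
$$\partial_c\mathbb E_ce^{tQ}=\beta^2\,\mathbb E_c\Big[e^{tQ}\sum_eS_e(x_e-x'_e)(y_e-y'_e)\Big].$$
The sum expands into four terms. Each is bounded in absolute value by $Q'/2$ for some $Q'$ with the same law as $Q$. For $t\ge0$, the rearrangement inequality gives $\mathbb E[e^{tQ}Q']\le\mathbb E[e^{tQ}Q]$. Thus
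$$\partial_c\mathbb E_ce^{tQ}\le2\beta^2\,\partial_t\mathbb E_ce^{tQ}.$$

Set $t_0=1/(4C_0+4)$ and $c_0=\min(a^2,t_0/(4\beta_0^2))$. The law of $W$ is invariant under conjugation by diagonal sign matrices, so $\sigma$ is uniform when $c=0$. Integrating along $t=t_0-2\beta^2c$ and using (4) gives
$$\mathbb E_{c_0}e^{t_0nR^2/2}\le\mathbb E_0e^{t_0Q}\le e^{O(\sqrt n)}.$$
Consequently $\mathbb E_{c_0}R^{2j}\le(2j/(t_0n))^je^{O(\sqrt n)}$ for every integer $j\ge1$.

Expanding $R^{2j}$ writes $\mathbb E_cR^{2j}$ as a sum of terms $\mathbb E[f(W)f(W^c)]$. By the Hermite expansion, it is a power series in $c$ with nonnegative coefficients of total mass at most 1. Write $a^2=c_0^\gamma$ with $\gamma\in(0,1]$. Hölder's inequality gives $\mathbb E_{a^2}R^{2j}\le(\mathbb E_{c_0}R^{2j})^\gamma$.

Choose $\kappa>0$ with $(4\kappa/t_0)^\gamma\le\delta^2e^{-2}$, and take $j=\lceil\kappa n\rceil$. For large $n$, Markov's inequality yields
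$$\Pr\nolimits_{a^2}(|R|\ge\delta)\le e^{-\kappa n}.$$

**Step 2: Transfer to the graph.** Let $\Xi$ be the logarithm of the mass of $\{|R|\ge\delta\}$ under $\mu_{\beta(aB+\eta W')}\otimes\mu_{\beta(aB+\eta W'')}$, with $W',W''$ independent. If $B$ is replaced by $W$, Step 1 and Jensen's inequality give $\mathbb E\Xi\le-\kappa n$.

Given $W',W''$, the variable $\Xi$ is a difference of two functions covered by Observation 1. So for the graph, $\mathbb E\Xi\le-\kappa n+o(n)$ and $\operatorname{Var}\mathbb E[\Xi\mid G]=O(n)$. With probability $1-o(1)$ we therefore have $\mathbb E[\Xi\mid G]\le-3\kappa n/4$.

Given $G$, the variable $\Xi$ is $O(\sqrt n)$-Lipschitz in the standard Gaussians defining $W',W''$. For the graphs just described, Gaussian concentration gives $\Pr(\Xi>-\kappa n/2\mid G)\le e^{-\Omega(n)}$. The law $\nu$ of a sample (1) given $G$ thus satisfies
$$(\nu\otimes\nu)(|R|\ge\delta)=\mathbb E[e^\Xi\mid G]\le e^{-\kappa'n}\tag{5}$$
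for a constant $\kappa'>0$.

**Step 3: Subspaces.** Fix a graph satisfying (5), and let $\Pi$ be any orthogonal projection of rank $k$. Partition the hypercube into at most $(5/\delta)^k=e^{o(n)}$ cells whose images under $\Pi$ have diameter at most $\delta\sqrt n$. The cells of $\nu$-mass below $e^{-\kappa'n/4}$ have total mass $o(1)$.

Let $\bar x$ be the conditional mean of any other cell. By (5),
$$\|\bar x\|^2/n=\mathbb E[R\mid x,y\text{ in the cell}]\le\delta+e^{-\kappa'n/2}\le2\delta.$$
On this cell, $\|\Pi x\|\le(\delta+\sqrt{2\delta})\sqrt n$. Hence $\mathbb E_\nu\|\Pi x\|^2\le6\delta n+o(n)$. Take $\Pi$ to project onto the top $k$ eigenvectors of $\mathbb E[xx^T\mid G]$. The exceptional graphs contribute $o(n)$, and $\delta$ is arbitrary. $\square$

### A.4 Proof of Lemma 4

Let $Y$ be $\delta_n$-hiding with $0<\delta_n\to0$. Fix a node $v$; all estimates are uniform in $v$. Let $\mathcal F$ be generated by $Y$, the graph $G-v$, and the entries of $W'$ not incident to $v$. By the chain rule and monotonicity of conditional entropy, it suffices to show
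$$\mathbb E\big|\mathbb E[x_v\mid x_{-v},\mathcal F]\big|\to0.\tag{6}$$

**Step 1: Reduction to finitely many fields.** Let $\mu$ be the Gibbs measure (1) with $v$ deleted, and write $\langle\cdot\rangle$ for its average. Put
$$h(y)=\beta\sum_{u\ne v}(aB_{uv}+\eta W'_{uv})y_u.$$
Given $(G,Y,W')$, the probability that $x_{-v}=y$ and $x_v=\pm1$ is $\mu(y)e^{\pm h(y)}/(2\langle\cosh h\rangle)$.

Given $(G,Y,W')$, draw $y^1,\dots,y^K$ independently from $\mu$. Let $\mathcal G$ be generated by $\mathcal F$ and these draws, and put $h_j=h(y^j)$. Since $\mu$ is $\mathcal F$-measurable, the left side of (6) equals
$$\mathbb E\Big|\mathbb E\Big[\frac{\sinh h_1}{\langle\cosh h\rangle}\,\Big|\,\mathcal G\Big]\Big|.$$
Unconditionally, the $y^j$ are independent of the entries of $A$ and $W'$ at $v$. Hence $\mathbb E\cosh^2h_j\le C$.

Replace $\langle\cosh h\rangle$ by $K^{-1}\sum_j\cosh h_j$. Both quantities are at least 1, so Cauchy–Schwarz bounds the $L^1$ error by $C/\sqrt K$. The new integrand is a bounded, continuous, odd function of the tight vector $(h_1,\dots,h_K)$.

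On any cube, such a function is uniformly approximable by finite sums of sines whose global bound does not depend on the cube. To see this, cut it off, extend it periodically, and use Fejér's theorem. It therefore suffices to prove, for fixed $K$ and $t\in\mathbb R^K$, that
$$\mathbb E\Big[\sin\Big(\sum_jt_jh_j\Big)\,\Big|\,\mathcal G\Big]\to0\quad\text{in }L^1.\tag{7}$$

**Step 2: The drift vanishes.** For $u\ne v$ define
$$q_u=\Pr\big(A_{uv}=1\mid Y,\,G-v,\,(A_{u'v})_{u'<u}\big),$$
$$N_u=\frac{A_{uv}-q_u}{\sqrt d},\qquad D_u=\frac{q_u-p_{uv}}{\sqrt d}.$$
Then $B_{uv}=N_u+D_u$. Given $G-v$, the Gaussian entries and the $y^j$ are independent of $(G,Y)$. So the $N_u$ remain martingale differences conditionally on $\mathcal G$.

Let $\Gamma=\mathbb E[DD^T\mid G-v]$. Since $\mathbb Eq_u=p_{uv}$, the hiding property and Jensen's inequality give
$$\mathbb E\operatorname{tr}\Gamma=\mathbb E\|D\|^2\le\sum_u\mathbb Eq_u^2/d\le C_0\delta_n.$$
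Given $G-v$, each of the vectors $(B_{uv})_u$ and $N$ has orthogonal coordinates with second moments at most $S_{uv}$. Hence $\Gamma\preceq(4C_0/n)I$.

Let $\Sigma=\mathbb E[y^1(y^1)^T\mid G-v]$ have eigenvalues $s_1\ge s_2\ge\cdots$. Its trace is at most $n$, so $s_{k+1}\le n/k$. Conditional independence gives
$$\mathbb E(D\cdot y^j)^2=\mathbb E\operatorname{tr}(\Gamma\Sigma)\le\frac{4C_0}n\,\mathbb E\sum_{i\le k}s_i+\frac nk\,C_0\delta_n.$$
Take $k=\lceil n\sqrt{\delta_n}\rceil$, and apply Lemma 3 to $P$ with row and column $v$ set to zero. Both terms tend to zero.

**Step 3: The martingale is Gaussian.** Put $z=\sum_jt_jy^j$ and $\zeta_u=a\beta z_uN_u$. Then $\max_u|\zeta_u|=O(d^{-1/2})$. We have $\|D\|=o_P(1)$, and $z$ is independent of the edges at $v$. Chebyshev's inequality applied to $\sum_uz_u^2B_{uv}^2$ therefore gives
$$\sum_u\zeta_u^2=V+o_P(1),\qquad V=a^2\beta^2\sum_uz_u^2S_{uv}\le C.$$
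The variable $V$ is $\mathcal G$-measurable.

We now use McLeish's product argument [19]. Set the increments to zero after their running sum of squares first exceeds $C+1$. With probability $1-o(1)$ this changes nothing. The product $\prod_u(1+i\zeta_u)$ is then bounded and has conditional mean 1. Taylor's formula gives
$$e^{i\sum_u\zeta_u}=e^{-V/2}\prod_u(1+i\zeta_u)+o_P(1).$$
Thus $\mathbb E[e^{i\sum_u\zeta_u}\mid\mathcal G]-e^{-V/2}\to0$ in $L^1$.

Finally,
$$\sum_jt_jh_j=\sum_u\zeta_u+a\beta\,D\cdot z+\eta\beta\sum_uz_uW'_{uv}.$$
The middle term is $o_P(1)$ by Step 2. Given $\mathcal G$, the last term is an independent centered Gaussian. The conditional characteristic function is therefore asymptotically real, which proves (7). $\square$

### A.5 Proof of Lemma 5

Let $J=\beta W$ and $T=\beta^2S$, so that $\mathbb EZ(J)=e^{\beta^2n/4}$. Put $\tau=\beta^2\lambda$.

**The case $\tau\le1$.** If $\tau<1$, then (4) gives
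$$\frac{\mathbb EZ(J)^2}{(\mathbb EZ(J))^2}=\mathbb Ee^{\sigma^TT\sigma/2}\le\mathbb Ee^{\sigma^T|T|\sigma/2}\le e^{O(\sqrt n)}.$$
By the Paley–Zygmund inequality, $Z(J)\ge\mathbb EZ(J)/2$ with probability at least $e^{-O(\sqrt n)}$. Gaussian concentration of $\log Z(J)$ then gives $F_n(\beta)\ge\beta^2/4-O(n^{-1/4})$. Continuity of $F$ handles $\tau=1$.

**The case $\tau>1$.** Let $t=\tau^{-3/4}$, so that $t^2\tau<1<t\tau$. Put
$$\Delta=\operatorname{diag}(T\mathbf 1)=\mathbb EJ^2,\qquad \mathcal H(J)=I+t^2\Delta-tJ.$$

We use the following consequence of [17, Corollary 2.2 and Lemma 2.4]. Let $U$ be symmetric with independent centered Gaussian entries of variance $O(1/n)$, and let $M$ be deterministic and symmetric with bounded norm. Then
$$\lambda_{\max}(M+U)\le\lambda_{\max}(I+M+\mathbb EU^2)+o_P(1).$$
(Shift $M$ to be positive semidefinite and evaluate the variational formula of that lemma at the identity.) Taking $U=tJ$ and $M=-t^2\Delta$ gives
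$$\lambda_{\min}(\mathcal H(J))\ge-o_P(1).\tag{8}$$

Let $\Pr^*$ be the law of $J$ tilted by $Z(J)/\mathbb EZ(J)$. It is obtained by drawing a uniform $x$ and adding $T_{uv}x_ux_v$ to each entry. After conjugation by $\operatorname{diag}(x)$, the spectrum of $\mathcal H(J)$ under $\Pr^*$ is distributed as that of $\mathcal H(J)-tT$ under the original law. We show that this matrix has a negative eigenvalue bounded away from zero.

Let $f$ be a unit Perron eigenvector of $T$. The eigenvector equation gives $\|f\|_\infty=O(n^{-1/2})$. Define $w_{-1}=0$, $w_0=f$, and
$$w_k(v)=\sum J_{v_0v_1}\cdots J_{v_{k-1}v_k}f(v_k),$$
where the sum is over self-avoiding paths with $v_0=v$. Products over different edge sets are orthogonal, so $\mathbb E\|w_k\|^2\le C\|T\|^k$ with $C$ independent of $k$.

Each path has two orientations. For fixed $k\ge1$ and deterministic $z$, this gives $\mathbb E(z\cdot w_k)^2=O(\|z\|^2/n)$. Since $\|T\|_F=O(1)$, both $f\cdot w_k$ and $\|Tw_k\|$ tend to zero in $L^2$.

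For fixed $k$ we also have
$$\mathbb E\|Jw_k-w_{k+1}-\Delta w_{k-1}\|^2=O(1/n).\tag{9}$$
Indeed, $(Jw_k)(v)$ sums over walks $v,v_0,\dots,v_k$ in which $v_0,\dots,v_k$ are distinct. There are three cases.

- Walks that do not return to $v$ give $w_{k+1}(v)$.
- Walks with $v_1=v$ give the terms of $w_{k-1}(v)$, each multiplied by the sum of $J_{uv}^2$ over nodes $u$ outside its path. This factor is independent of the path's weight and differs from $\Delta_{vv}$ by $O(n^{-1/2})$ in $L^2$. The error terms are orthogonal by sign symmetry, so their sum has second moment $O(n^{-2})$.
- Walks with $v_j=v$ for some $j\ge2$ use $k+1$ distinct edges. There are $O(n^k)$ of them, and each edge set occurs a bounded number of times. Their sum has second moment $O(n^k\cdot n^{-k-1}\cdot n^{-1})=O(n^{-2})$.

Summing over $v$ proves (9).

Set $w=\sum_{k=0}^Kt^kw_k$. Since $t^2\tau<1$, we have $\mathbb E\|w\|^2\le C$ uniformly in $K$. By (9), up to an error tending to zero in $L^2$,
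$$\mathcal H(J)w=f-t^{K+1}w_{K+1}+t^{K+2}\Delta w_K.$$
Also $w\cdot f\to1$ and $w^TTw\to\tau$ in $L^1$. Hence
$$\mathbb E\big|w^T(\mathcal H(J)-tT)w-(1-t\tau)\big|\le C(t^2\tau)^{K/2}+o(1).$$
Choose $K$ large. Since $1-t\tau<0$, there is a constant $\delta>0$ such that $\lambda_{\min}(\mathcal H(J)-tT)\le-2\delta$ with probability at least $1/2$.

This eigenvalue is $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussians. The event $\mathcal E=\{\lambda_{\min}(\mathcal H(J))>-\delta\}$ therefore has $\Pr^*(\mathcal E)\le e^{-cn}$ for some $c>0$. Equivalently,
$$\mathbb E[Z(J)\mathbf 1_{\mathcal E}]\le e^{\beta^2n/4-cn}.$$
By (8), $\Pr(\mathcal E)\to1$. Markov's inequality now gives $\log Z(J)\le\beta^2n/4-cn/2$ with probability $1-o(1)$. Concentration of $\log Z(J)$ yields $F(\beta)<\beta^2/4$. $\square$
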